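# On the Cost of Learning from Refutation

Claude

*Autonomous unpublished manuscript*

## Abstract

Vadhan (COLT 2017) proved that an algorithm refuting systems of $n$ equations with random right-hand sides yields a PAC learner for the dual concept class. The reduction, a hybrid argument followed by boosting, uses about $n^3$ examples and, implemented directly, about $n^5$ calls to the refuter. We give a reduction that makes $O(n^3)$ calls. It uses $O(n^2)$ examples, and its hypothesis makes $O(n^2)$ calls per prediction. The refuter is only required to work on average, for independent left-hand sides from an arbitrary distribution.

We also show that, for such refuters, all three bounds are optimal among black-box reductions: the first up to a logarithmic factor, and the other two up to constant factors.

## 1. Introduction

Vadhan (2017), abstracting the approach of Daniely, Linial, and Shalev-Shwartz (2014) to hardness of learning, showed that PAC learning a class $\mathcal P$ is polynomially equivalent to *random-right-hand-side (RRHS) refutation* of the dual class $\mathcal P^*$. The two directions have very different costs. A refuter needs only a constant number of runs of a learner. Conversely, the hybrid argument of Yao (1982) turns a refuter with $n$ equations into a predictor with advantage $\Omega(1/n)$, which is then boosted (Schapire, 1990). Standard boosters combine about $n^2$ such predictors, using about $n^3$ examples. Evaluating the predictors on these examples takes about $n^5$ calls to the refuter. This overhead limits both the learning algorithms and the hardness results that the equivalence provides.

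Related arguments appear earlier in Blum, Furst, Kearns, and Lipton (1993) and in Helmbold and Warmuth (1995). The hybrid argument remains the route taken in recent treatments (Goldberg, Nanashima, and Oliveira, 2026; Li, Ren, and Zhong, 2026). Daskalakis and Golowich (2024) learn from a yes/no consistency oracle by boosting a different weak learner, with sample complexity cubic in the VC dimension. Kothari and Livni (2018) prove an agnostic, distribution-specific equivalence with $O(n^3)$ examples. Their stated time overhead of $O(n^2)$ charges one run of the weak learner per boosting round. Our counts also include the calls that evaluate earlier weak hypotheses on later examples.

In this paper, we reduce the number of calls to $O(n^3)$, while using $O(n^2)$ examples (Theorem 4). The saving comes from letting one call serve many examples. We randomize the labels of many equations at once, and correlate the refuter's one-bit answer with each random label. Every example is then reused many times, so the main work is to prove generalization. We do this by showing that the run is almost unaffected by the removal of a typical example.

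Like Vadhan's reduction, ours needs only a *distributional* refuter, meaning one that works for independent left-hand sides from each fixed distribution. We prove that every black-box reduction from such refuters with polynomially many examples makes $\Omega(n^3/\log n)$ calls. Our bounds on the examples and on the prediction cost are optimal as well (Theorem 9).

| | calls to the refuter | examples | calls per prediction |
|---|---|---|---|
| Hybrid argument and boosting | $\tilde O(n^5)$ | $\tilde O(n^3)$ | $\tilde O(n^2)$ |
| Theorem 4 | $O(n^3)$ | $O(n^2)$ | $O(n^2)$ |
| Theorem 9 (distributional refuters) | $\Omega(n^3/\log n)$ | $\Omega(n^2)$ | $\Omega(n^2)$ |

Our upper bounds apply in particular to the worst-case refuters of Vadhan's definition. For those refuters we prove only an $\Omega(n^2)$ lower bound on calls, and we do not claim that our sample bound is optimal.

Several ingredients come from elsewhere. Estimating many derivatives from one randomly perturbed evaluation goes back to stochastic optimization (Spall, 1992; Flaxman, Kalai, and McMahan, 2005). We use the exponential potential of Freund and Schapire (1997), and we freeze confident predictions as in martingale boosting (Long and Servedio, 2005). The generalization proof is a stability argument (Bousquet and Elisseeff, 2002), close in spirit to the analysis of subsampled queries by Blanc (2023).

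## 2. Learning from Refutation

We write labels as signs. A function $\mathrm{Eval}:\{0,1\}^s\times\{0,1\}^t\to\{\pm1\}$ defines a class $\mathcal P$ of concepts $p_x=\mathrm{Eval}(x,\cdot)$ and a dual class $\mathcal Q=\mathcal P^*$ of constraints $\mathrm{Eval}(\cdot,y)$. A list $(y_1,b_1),\dots,(y_n,b_n)$ can be read as a labelled sample or as a system of equations in $x$. It is *satisfiable* if some $x$ has $p_x(y_i)=b_i$ for all $i$. All algorithms receive $s$ and $t$ in unary.

**Definition 1** *An algorithm* PAC learns $\mathcal P$ with error $\epsilon$ and sample complexity $m$ *if the following holds for every $x$ and every distribution $\mathcal D$ on $\{0,1\}^t$. Given $m$ independent points from $\mathcal D$ labelled by $p_x$, it outputs a hypothesis $h$ with $\Pr[h(y)\ne p_x(y)]\le\epsilon$. The probability is over the sample, all coins, and a fresh $y\leftarrow\mathcal D$. By default, $\epsilon=1/3$.*

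**Definition 2** *A randomized algorithm $\mathcal B$ is an* RRHS refuter *for $\mathcal Q$ using $n$ equations if, for all $y_1,\dots,y_n$:*

1. *(Soundness) for every $x$, it outputs 1 with probability at most $1/3$ when $b_i=p_x(y_i)$ for all $i$;*
2. *(Completeness) it outputs 1 with probability at least $2/3$ when the $b_i$ are independent uniform signs.*

*It is a* distributional refuter *if, for every distribution $\mathcal D$, these conditions hold with the probabilities also taken over independent $y_1,\dots,y_n\leftarrow\mathcal D$.*

Every RRHS refuter is a distributional refuter. Our starting point is the following equivalence.

**Theorem 3 (Vadhan (2017))** *For polynomial-time algorithms:*

1. *A PAC learner for $\mathcal P$ with sample complexity $m$ yields an RRHS refuter for $\mathcal Q$ using $O(m)$ equations. The refuter runs the learner, and evaluates its hypothesis, $O(1)$ times.*
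2. *An RRHS refuter for $\mathcal Q$ using $n$ equations yields a PAC learner for $\mathcal P$ with sample complexity $\mathrm{poly}(n)$.*

We strengthen the second item.

**Theorem 4** *Let $\mathcal B$ be a distributional refuter for $\mathcal Q$ using $n$ equations, and let $\epsilon\in(0,1/3]$. Then $\mathcal P$ has a PAC learner with error $\epsilon$ such that:*

1. *it makes $n^3\cdot\mathrm{poly}(1/\epsilon)$ calls to $\mathcal B$;*
2. *its sample complexity is $n^2\cdot\mathrm{poly}(1/\epsilon)$;*
3. *its hypothesis is evaluated with $n^2\cdot\mathrm{poly}(1/\epsilon)$ calls to $\mathcal B$.*

*The remaining work takes time $\tilde O(nt)\cdot\mathrm{poly}(1/\epsilon)$ per call.*

**Proof** We first convert $\mathcal B$ into a symmetric test $V$. With probability $1/2$, the test returns a uniform sign. Otherwise it randomly permutes its input, runs $\mathcal B$, and returns $-1$ if $\mathcal B$ outputs 1 and $+1$ if not. On every input, $|\mathbb E V|\le1/2$. For independent points from any distribution,

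$$\mathbb E V\ge \tfrac16\ \text{ with labels from }p_x,\qquad \mathbb E V\le-\tfrac16\ \text{ with random labels.}\tag{1}$$

*Parameters.* Let $K=e^A$, where $A$ is a sufficiently large integer. We will obtain error $O(1/K)$, so we can take $K=\Theta(1/\epsilon)$. All implicit constants in this proof are absolute.

For $j\in[n]$, let $q_j$ be the power of two in $(\sqrt j/2,\sqrt j]$, and set

$$H=\sum_{j=1}^n \frac{q_j}{j},\qquad \pi_j=\frac{q_j}{jH}.$$

Then $\pi$ is a distribution on $[n]$, with $H\le2\sqrt n$ and $\sum_j1/q_j\le4\sqrt n$. Let $\lambda$ be the power of two with $K^{-6}/2<\lambda\sqrt n\le K^{-6}$, and set

$$\theta=\frac1{2K},\quad g=\frac{\theta\lambda}{H},\quad m=\lceil K^{18}n^2\rceil,\quad N=\Big\lceil \frac mK\Big\rceil,\quad Q=\Big\lceil\frac{17K(m+1)}g\Big\rceil .$$

Note that $Q=O(K^8nm)$.

*Training.* Give each example $(y_a,z_a)$ a *score* $f_a$, initially uniform in $[-1,1]$ and independent of the others. Call $a$ *active* if $|f_a|<A$. For active $a$, put $w_a=e^{-z_af_a}$ and $\mu(a)=w_a/W$, where $W$ is the total weight of the active examples. One step is the following.

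(a) Choose $j\leftarrow\pi$. Of the $n$ input slots of $V$, call the first $j$ *probes*.

(b) Independently for each slot $i$, choose $a_i\leftarrow\mu$. For each probe, choose a uniform sign $\sigma_i$, and mark the probe as *recorded* with probability $\theta/w_{a_i}$. Slots that are not recorded are *hidden*.

(c) Run $V$ with $(y_{a_i},\sigma_i)$ in each probe and $(y_{a_i},z_{a_i})$ in each other slot.

(d) For each recorded probe $i$, add $(\lambda/q_j)\,\sigma_iV$ to $f_{a_i}$.

Training stops after $Q$ steps, or as soon as fewer than $N$ examples are active.

*The hypothesis.* Just before each step, using fresh coins, choose $j\leftarrow\pi$, and with probability $j\theta/W$ store a *template*. A template is an input to $V$ with $j$ probes, drawn as in (b) and (c), except that the point in slot 1 is left blank. Its sign $\sigma_1$ is kept.

To label a point $y$, start from a uniform score in $[-1,1]$ and go through the templates in order. Put $y$ in the blank, run $V$, and add $(\lambda/q_j)\sigma_1V$ to the score. Output the sign of the score the first time its absolute value reaches $A$. If this never happens, output $+1$.

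*Cost.* We will also analyze runs on $m+1$ examples. In every step of every run that we consider, at least $N$ examples are active, and their weights lie in $[1/K,K]$. Hence

$$W\ge \frac m{K^2},\qquad \frac1{K^2(m+1)}\le\mu(a)\le\frac{K^3}m,\qquad \frac{Qg}{W}=O(K^3).\tag{2}$$

Training makes at most $Q$ calls. The expected number of templates is at most $Qn\theta K^2/m=O(K^9n^2)$. By Markov's inequality, keeping only the first $O(K^{10}n^2)$ of them adds at most $1/K$ to the error, so we ignore this truncation below.

We sample from $\mu$ by rejection. All score increments are multiples of the dyadic number $\lambda/q_n$, so deciding which examples are active needs only $O(\log(nK))$ bits of each initial score. Approximating the sampling probabilities to sufficiently small inverse-polynomial accuracy adds another $1/K$ to the error. This gives the stated resource bounds.

*One step.* Let $h_j(a)=\mathbb E[\sigma_1V\mid j,\ a_1=a]$, and let $\Delta_a$ be the change in the score of an active example $a$. A given probe has index $a$ and is recorded with probability $\theta/W$. Therefore, conditioned on the past,

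$$\mathbb E\Delta_a=\frac gW\sum_{j=1}^nh_j(a),\qquad \mathbb E\Delta_a^2=\frac{g\lambda}W\sum_{j=1}^n\frac1{q_j}\le\frac{4g}{K^6W}.\tag{3}$$

The second identity uses $V^2=1$ and the independence of the signs. We also have $|\Delta_a|\le j\lambda/q_j\le1$.

*Leaving one example out.* Fix any $m+1$ examples labelled by $p_x$, and let $o$ be a uniformly random index. By exchangeability, it suffices to show that training on the other $m$ examples predicts $z_o$ with probability $1-O(1/K)$. We compare three runs, each limited to $Q$ steps.

- $\mathrm{Out}_o$ is the actual training run, without example $o$. We also draw an initial score for $o$, which training does not use.
- $\mathrm{In}_o$ uses all $m+1$ examples, and stops when fewer than $N$ examples other than $o$ are active.
- $\mathrm{Full}$ uses all $m+1$ examples, and stops when fewer than $N+1$ are active.

The run $\mathrm{Full}$ does not depend on $o$. With the same coins, it agrees with $\mathrm{In}_o$ for as long as $o$ is active.

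**Lemma 5** *At the end of $\mathrm{In}_o$, we have $z_of_o\ge A$ with probability $1-O(1/K)$ over $o$ and the run.*

**Proof** It suffices to prove this for $\mathrm{Full}$. Fix the state before a step. Let $v_j$ be the mean of $V$ on independent examples from $\mu$, of which $j$ have random labels and the rest have true labels. Among $j$ probes, conditioning the first to have its true label gives mean $v_{j-1}$. Conditioning it to have the wrong label therefore gives mean $2v_j-v_{j-1}$. Thus

$$\sum_a\mu(a)z_ah_j(a)=v_{j-1}-v_j.$$

Let $\Phi=\sum_ae^{-z_af_a}$, summed over all examples. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, together with (1) and (3), the expected change of $\Phi$ in the step is at most

$$-g(v_0-v_n)+4gK^{-6}\le-g/6 .$$

Initially $\Phi\le e(m+1)$, and $\Phi$ is always positive. So the expected number of steps is at most $6e(m+1)/g$, and the run reaches $Q$ steps with probability at most $1/K$. If it stops earlier, at most $N$ examples remain active. Finally, each example with $z_af_a\le-A$ contributes at least $K$ to $\Phi$, so the expected fraction of such examples is at most $e/K$. ■

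The *$o$-view* of a run consists of all $m+1$ initial scores and the following data from each step: the number $j$, the answer $V$, and the slot, index and sign of each recorded probe whose index is not $o$. The $o$-view determines the scores of all examples other than $o$ at all times.

**Lemma 6** *On average over $o$, the total variation distance between the $o$-views of $\mathrm{In}_o$ and $\mathrm{Out}_o$ is $O(1/K)$.*

**Proof** Fix all scores before a step of $\mathrm{In}_o$. Let $k_o$ be the KL divergence of the next entry of its $o$-view from the next entry under $\mathrm{Out}_o$, with the same scores for the other examples. If $o$ is inactive, then $k_o=0$. We claim that in every state from which $\mathrm{Full}$ takes a step,

$$\sum_{o\text{ active}}k_o=O(K^8n/m).\tag{4}$$

By the chain rule and convexity, the divergence between the complete views is at most the expected sum of $k_o$ over the steps of $\mathrm{In}_o$. Only steps where $o$ is active contribute, so this expectation may be taken under $\mathrm{Full}$. By (4), its average over $o$ is $O(QK^8n/m^2)=O(K^{-2})$. Pinsker's inequality then gives the lemma.

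To prove (4), condition on $j$, which has the same law in both runs. Let $\omega$ denote the list of recorded slots, with their indices and signs. We treat $\omega$ first, and then $V$ given $\omega$.

Suppose that $M$ examples are active, and put $W'=W-w_o$. A probe appears in the $o$-view with probability $r=\theta(M-1)/W$ under $\mathrm{In}_o$, and with probability $r'=\theta(M-1)/W'\le1/2$ under $\mathrm{Out}_o$. Given that it appears, its index and sign have the same law in both runs. Since $r=r'(1-\mu(o))$, each probe contributes divergence at most

$$\frac{(r-r')^2}{r'(1-r')}\le\mu(o)^2 .$$

Summed over the probes and over $o$, this is at most $nK^3/m$.

Now fix $\omega$ and consider a step of $\mathrm{Full}$. The indices in the hidden slots are independent. The law $\nu_i$ of $a_i$ is $\mu$ if slot $i$ is not a probe, and is proportional to $w_a-\theta$ if it is. In both cases $\mu/2\le\nu_i\le2\mu$. For a hidden slot $i$, define

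$$c_i(a)=\mathbb E[V\mid\omega,\ a_i=a]-\mathbb E[V\mid\omega].$$

The variables $c_i(a_i)$ are projections of $V$ onto mutually orthogonal subspaces, so $\sum_i\mathbb E\,c_i(a_i)^2\le1$. By (2),

$$\sum_i\sum_{a\text{ active}}c_i(a)^2\le2K^2(m+1).\tag{5}$$

Suppose that $o$ does not occur in $\omega$, and condition either $\mathrm{In}_o$ or $\mathrm{Out}_o$ on its $o$-view showing $\omega$. The remaining slots are again independent, with laws of the form

$$\nu_i+\delta_i(\mathbf 1_o-\nu_i),\qquad |\delta_i|\le\rho:=4K^3/m .$$

Indeed, $\mathrm{Out}_o$ removes the atom at $o$. In $\mathrm{In}_o$, a probe that is not shown gives $o$ weight $w_o$ instead of $w_o-\theta$.

Expand the product of these laws. Each measure $\mathbf 1_o-\nu_i$ has $\ell_1$ norm at most 2, and $2n\rho\le1$. So in either run the conditional mean of $V$ is within $(2n\rho)^2$ of

$$\mathbb E[V\mid\omega]+\sum_i\delta_ic_i(o).$$

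The two conditional means therefore differ by at most $2\rho\sum_i|c_i(o)|+8n^2\rho^2$. Both lie in $[-1/2,1/2]$, so by Cauchy–Schwarz the conditional divergence of $V$ is

$$O\Big(n\rho^2\sum_ic_i(o)^2+n^4\rho^4\Big).$$

The probability that the $o$-view of $\mathrm{In}_o$ shows $\omega$ is at most $(1+\rho)^n\le2$ times the probability of $\omega$ in $\mathrm{Full}$. We may thus average over $\omega$ under $\mathrm{Full}$ for all $o$ at once, losing a factor of 2. By (5), the sum over $o$ is

$$O(n\rho^2K^2m+mn^4\rho^4)=O(K^8n/m).$$

This proves (4). ■

It remains to compare the score that $o$ receives in training with the score that the hypothesis gives to $y_o$. Define $h'_j(o)$ like $h_j(o)$, but with slots $2,\dots,n$ drawn from $\mu$ conditioned on avoiding $o$. Let $D_r$ be the sum, over the first $r$ steps, of

$$\frac g{W'}\sum_{j=1}^nh'_j(o),$$

where $W'$ is the weight of the active examples other than $o$. Let $f^0$ be the initial score of $o$. For our fixed list of examples, the path $(f^0+D_r)_r$ is a function of the $o$-view.

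**Lemma 7** *For each $o$, each of the following holds with probability $1-O(1/K)$.*

1. *In $\mathrm{In}_o$, the score $f_o$ stays within $1/K$ of $f^0+D_r$, up to and including any step that makes $o$ inactive.*
2. *In $\mathrm{Out}_o$, the score that the hypothesis gives to $y_o$, started from $f^0$ and continued through all templates, stays within $1/K$ of $f^0+D_r$.*

**Proof** Consider Item 2. The template, if any, stored before step $r$ contributes an increment of conditional mean exactly $D_r-D_{r-1}$. As in (3), its second moment is at most $4g/(K^6W')$. The deviation from $f^0+D_r$ is thus a martingale, and by (2) its total variance is $O(K^{-3})$. By the $L^2$ maximal inequality, its absolute value ever exceeds $1/(2K)$ with probability $O(1/K)$.

In Item 1, the same argument bounds the deviation of $f_o-f^0$ from the sum of the conditional means in (3). We have $|h_j(o)-h_j'(o)|\le2(n-1)\mu(o)$ and $1/W'-1/W=\mu(o)/W'$. Hence each conditional mean differs from $D_r-D_{r-1}$ by at most $2n^2\mu(o)g/W'$. By (2), these differences sum to $O(K^6n^2/m)$, which is at most $1/(2K)$. ■

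To finish, let $E_c$ be the event that the path $z_o(f^0+D_r)+c$ reaches $[A,\infty)$ without first reaching $(-\infty,-A]$. This event depends only on the $o$-view. The following probabilities include the choice of $o$.

By Lemma 5 and Item 1 of Lemma 7, $E_{1/K}$ has probability $1-O(1/K)$ in $\mathrm{In}_o$. By Lemma 6, the same holds in $\mathrm{Out}_o$. There $f^0$ is uniform in $[-1,1]$ and independent of $(D_r)_r$, and shifting it by $2/K$ changes its law by $1/K$ in total variation. So $E_{-1/K}$ also has probability $1-O(1/K)$ in $\mathrm{Out}_o$. When this event and Item 2 of Lemma 7 both hold, the hypothesis outputs $z_o$. This proves Theorem 4. ■

## 3. Black-Box Reductions

Both Vadhan's learner and ours use the refuter only as an oracle, and use nothing else about the class.

**Definition 8** *A* black-box reduction *is an oracle algorithm that PAC learns every class $\mathcal P$, given $n$, $s$, $t$ and oracle access to any distributional refuter for $\mathcal P^*$ using $n$ equations. Its hypothesis may also call the oracle. The oracle uses fresh coins on each call, and computation between calls is unrestricted.*

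**Theorem 9** *Consider a black-box reduction that uses $m=m(n)$ examples, $Q=Q(n)$ calls in training, and $Q'=Q'(n)$ calls per prediction. Then:*

1. $Q+Q'=\Omega(n^3/\log(mn))$.
2. $m=\Omega(n^2)$.
3. *$Q'=\Omega(n^2)$, even if the reduction need only work for RRHS refuters.*

Items 2 and 3 are simple, and Item 2 is the familiar birthday gap between testing and learning. For Item 1, we construct a refuter whose information about a typical label is masked by noise that depends on the other points in the call. Intuitively, removing the mask requires learning a hidden attribute of about $n^2$ points, while a call reveals only $O(1/n)$ bits about these attributes.

We need three lemmas. In the first two, we view a distribution $\mathcal D$ on $[L]$ as a vector, and $y_1,\dots,y_n$ are independent draws from it, with $n\ge2$.

**Lemma 10** *If $\|\mathcal D\|_2\ge1/n$, then some point repeats with probability at least $1/11$.*

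**Proof** The number $X$ of equal pairs has mean $\xi=\binom n2\|\mathcal D\|_2^2\ge1/4$. Moreover,

$$\mathbb EX^2\le\xi+n(n-1)(n-2)\|\mathcal D\|_3^3+\xi^2\le\xi+(2\xi)^{3/2}+\xi^2 .$$

Hence $\Pr[X>0]\ge\xi^2/\mathbb EX^2\ge1/11$. ■

**Lemma 11** *Let $L\ge200n^2$, and let $\Gamma$ be an $L\times L$ matrix of independent standard Gaussians. With probability at least $0.99$, every $\mathcal D$ with $\|\mathcal D\|_2\le1/n$ satisfies*

$$\mathbb E\,\Big|\sum_{i\ne j}\Gamma(y_i,y_j)\Big|\le50\,n\sqrt{\ln L}.$$

**Proof** Write $\ell=\ln L$ and $k=n^2$. A $k\times k$ standard Gaussian matrix has operator norm above $2\sqrt k+r$ with probability at most $e^{-r^2/2}$ (Davidson and Szarek, 2001). Take $r=\sqrt{6k\ell}$ and apply a union bound. With probability at least $0.99$, every $k\times k$ submatrix of $\Gamma$ has norm at most $5n\sqrt\ell$, and every entry has absolute value at most $5\sqrt\ell$. Fix such a $\Gamma$.

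We use a decomposition that is standard in compressed sensing. Sort the coordinates of a vector $v$ by magnitude and split them into blocks of size $k$. The $\ell_2$ norm of each block after the first is at most $1/n$ times the $\ell_1$ norm of the preceding block. So the $\ell_2$ norms of the blocks sum to at most $\|v\|_2+\|v\|_1/n$. For $\mathcal D$, this is at most $2/n$. Therefore

$$|v^\top\Gamma\mathcal D|\le10\sqrt\ell\,\big(\|v\|_2+\|v\|_1/n\big).\tag{6}$$

In particular, $|\mathcal D^\top\Gamma\mathcal D|\le20\sqrt\ell/n$.

Next let $\varphi=\Gamma\mathcal D$ and $S^2=\sum_y\mathcal D(y)\varphi(y)^2$. The vector $v(y)=\mathcal D(y)\varphi(y)$ has $\|v\|_1\le S$ and $\|v\|_2\le S/\sqrt n$, since every atom of $\mathcal D$ is at most $1/n$. Applying (6) to it gives $S^2\le400\ell/n$. The same holds for $\Gamma^\top$.

Now expand the square of the sum in the lemma, grouping terms by whether the two index pairs share zero, one or two indices. Its expectation is at most

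$$n^4\cdot\frac{400\ell}{n^2}+4n^3\cdot\frac{400\ell}n+2n^2\cdot25\ell=2050\,n^2\ell .$$

The lemma follows by Cauchy–Schwarz. ■

The third lemma says that detecting a correlation of strength $\rho$ requires about $1/\rho^2$ bits of information. Hadar, Liu, Polyanskiy, and Shayevitz (2019) establish this principle for communication protocols. We prove the version we need directly, using a coordinate-by-coordinate bound like that of Arias-Castro, Candès, and Davenport (2013).

**Lemma 12** *Let $\mathbf e$ be a vector with independent mean-zero coordinates, each supported in an interval of length 1. Let $u=J+\zeta\rho\,\mathbf e$, where $J$ is an independent standard Gaussian vector and $\rho>0$. An algorithm adaptively chooses $q$ pairs $(\alpha,\beta)$ with $\|\alpha\|_2^2\le4/n$ and $\|\beta\|_2^2\le1/n$. For each pair it receives $\langle\alpha,\mathbf e\rangle$ and $\langle\beta,u\rangle$, each with fresh standard Gaussian noise added. Then its transcripts for $\zeta=1$ and $\zeta=-1$ have total variation distance at most $\rho\sqrt{3q/n}$.*

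**Proof** We may assume that the algorithm is deterministic. For $\zeta\in\{-1,0,1\}$, let $P_\zeta$ be the joint law of $\mathbf e$ and the transcript $\tau$. Let $r_i$ be the answer to $\beta_i$, and define

$$h=\sum_ir_i\beta_i,\qquad B=\sum_i\beta_i\beta_i^\top,\qquad \Pi=I-(I+B)^{-1}.$$

These are functions of $\tau$, with $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le\operatorname{tr}B\le q/n$.

The density of $\tau$ given $(\mathbf e,u)$ depends on $u$ only through the factor $\exp(\langle h,u\rangle-u^\top Bu/2)$. Integrating out $u$ gives

$$\ln\frac{dP_\zeta}{dP_0}=\zeta\rho\,\mathbf e^\top(I+B)^{-1}h-\frac{\zeta^2\rho^2}2\,\mathbf e^\top\Pi\,\mathbf e .$$

The linear terms cancel when we sum over $\zeta=\pm1$, so

$$\mathrm{KL}(P_0\|P_1)+\mathrm{KL}(P_0\|P_{-1})=\rho^2\,\mathbb E_0[\mathbf e^\top\Pi\,\mathbf e].\tag{7}$$

From now on, take $\zeta=0$. For a fixed $\Pi$ and an auxiliary standard Gaussian vector $\chi$, Hoeffding's lemma gives

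$$\mathbb E\exp(\mathbf e^\top\Pi\,\mathbf e)=\mathbb E\exp\big(\sqrt2\,\langle\chi,\Pi^{1/2}\mathbf e\rangle\big)\le\mathbb E\exp(\chi^\top\Pi\chi/4)\le\exp(\operatorname{tr}\Pi/2).$$

Apply the variational inequality $\mathbb E_PF\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^F$ to the posterior and the prior of $\mathbf e$, and average over $\tau$. This yields

$$\mathbb E_0[\mathbf e^\top\Pi\,\mathbf e]\le I(\mathbf e;\tau)+\frac q{2n}.$$

Since $u$ and the coordinates of $\mathbf e$ are independent, $I(\mathbf e;\tau)\le\sum_yI(\mathbf e_y;\tau\mid \mathbf e_{-y},u)$. The $y$th term is at most the expected divergence of the transcript, given $(\mathbf e,u)$, from the transcript obtained by replacing $\mathbf e_y$ with 0. By the chain rule, this is $\frac12\mathbb E_0\sum_i\alpha_{i,y}^2\mathbf e_y^2$. Summing over $y$ and using $|\mathbf e_y|\le1$ gives $I(\mathbf e;\tau)\le2q/n$.

So (7) is at most $3\rho^2q/n$. Pinsker's inequality and the triangle inequality complete the proof. ■

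**Proof of Theorem 9** For Items 1 and 2, it suffices to construct a test on $n$ equations with the following properties for every $\mathcal D$: it accepts random labels with probability $1/2$, and true labels with probability at least $1/2+1/1100$. Repeating the test on a constant number of disjoint blocks and thresholding gives a distributional refuter. This changes the numbers of equations and calls by only constant factors. We identify $\{0,1\}^t$ with $[L]$, where $L=2^t$.

1. Let $L$ be the least power of two that is at least $200(m+n^2)$. Set
$$\kappa=\frac1{1000\sqrt{\ln L}},\qquad\rho=\frac1{\kappa(n-1)}.$$
   Choose independently a uniformly random concept $z:[L]\to\{\pm1\}$, bits $d(y)$ with $\Pr[d(y)=1]=1/8$, and standard Gaussians $J(y,y')$. The class consists of $z$ alone. Define
$$\mathbf e(y)=\tfrac18-d(y),\qquad u(y,y')=J(y,y')+\rho\,z(y)\,\mathbf e(y').$$

   On input $(y_1,b_1),\dots,(y_n,b_n)$, the test acts as follows.

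   (a) If some point repeats, take the first repeated pair, and accept iff its two labels agree.

   (b) Otherwise, with probability $21/22$, decide by a fair coin. With probability $1/22$, draw a mean-zero Gaussian $\xi$ of variance 2, and accept iff $F+\xi>0$, where
$$F=\frac1n\sum_ib_i\Big(z(y_i)d(y_i)+\kappa\sum_{j\ne i}u(y_i,y_j)\Big).$$

   Random labels are accepted with probability exactly $1/2$, because $F$ is odd in the labels. For true labels, the terms involving $d$ cancel, leaving
$$F=\frac18+\frac\kappa n\sum_{i\ne j}\Gamma(y_i,y_j),\qquad\text{where }\Gamma(y,y')=z(y)J(y,y').$$
   Suppose that $\Gamma$ satisfies the conclusion of Lemma 11.

   If $\|\mathcal D\|_2\ge1/n$, then Lemma 10 shows that true labels are accepted with probability at least $1/2+1/22-1/44$. Otherwise $\mathbb E|F-1/8|\le1/20$. The function $\psi(v)=\Pr[v+\xi>0]$ is $0.3$-Lipschitz and has $\psi(1/8)\ge0.535$, so $\mathbb E\psi(F)\ge0.52$. Step (a) always accepts true labels, so the acceptance probability is at least $1/2+0.02/22$. Thus the test has the required properties, simultaneously for all $\mathcal D$, with probability at least $0.99$.

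   Now run the reduction under the uniform distribution, with test point $y^*$. Over our random construction, it succeeds with probability at least $0.99\cdot2/3=0.66$. Except with probability $1/8+1/200$, the point $y^*$ is not in the sample and has $d(y^*)=0$. Condition on this event. Also fix $y^*$, the sample, all labels except $\zeta=z(y^*)$, and all rows of $J$ except row $y^*$. The sign $\zeta$ remains uniform.

   Restrict $\mathbf e$ and $u^*=u(y^*,\cdot)$ to the coordinates other than $y^*$. For every query with distinct points,
$$F=c+\langle\alpha,\mathbf e\rangle+\langle\beta,u^*\rangle,$$
   where $c$, $\alpha$ and $\beta$ are determined by the query and the fixed data. Both vectors are supported on the queried points. The entries of $\alpha$ have magnitude at most $1/n+\kappa\rho(n-1)/n=2/n$, and those of $\beta$ at most $\kappa/n$. So one query in Lemma 12 suffices to simulate $F+\xi$.

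   If the reduction causes at most $q$ runs of the test, it follows that
$$0.66\le\frac12+\frac12\Big(\frac18+\frac1{200}+\rho\sqrt{3q/n}\Big).$$
   Hence $q=\Omega(n/\rho^2)=\Omega(n^3/\ln L)$.

2. Let $L$ be the largest power of two that is at most $n^2$, and let $\mathcal P$ contain all functions on $[L]$. Every $\mathcal D$ has $\|\mathcal D\|_2\ge1/n$. By Lemma 10, Step (a) alone, with a fair coin when no point repeats, is a suitable test. For a random concept under the uniform distribution, any learner succeeds with probability at most $1/2+m/(2L)$. Hence $m\ge L/3$.

3. Take $n\ge9$ and $L\ge100(m+nQ)$, and let the class consist of one uniformly random concept $z$. If the input has a repeated point, accept with probability $2/3$ when the first repeated pair has equal labels, and reject otherwise. If the points are distinct, accept with probability
$$\frac14+\frac12\max\Big\{0,\ \frac1n\sum_ib_iz(y_i)\Big\}.$$
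   For all left-hand sides, true labels are accepted with probability at least $2/3$. Random labels are accepted with probability at most $1/3$, since $1/4+1/(4\sqrt n)\le1/3$. So outputting 1 on rejection gives an RRHS refuter.

   With probability at least $0.99$, a uniform test point $y^*$ occurs neither in the sample nor in a training query. In that case $z(y^*)$ is uniform given the training transcript. For each later call, flipping $z(y^*)$ either has no effect, or moves the acceptance probability by at most $1/n$ within $[1/4,3/4]$. Each call therefore contributes divergence $O(1/n^2)$, and Pinsker's inequality forces $Q'=\Omega(n^2)$. ■

## 4. Relation to Worst-Case Refutation

Theorem 4 tightens the transfer of running times between the two problems. Suppose that a refuter runs in time $T\ge nt$. Then $\mathcal P$ is PAC learnable in time $\tilde O(n^3T)\le\tilde O(T^4)$, whereas the direct implementation of Theorem 3 gives $\tilde O(n^5T)\le\tilde O(T^6)$. The theorem also gives the exact worst-case gap, in number of equations, between the two notions in Definition 2.

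**Corollary 13** *A distributional refuter for $\mathcal Q$ using $n$ equations yields an RRHS refuter for $\mathcal Q$ that uses $O(n^2)$ equations and makes $O(n^3)$ calls to it. For some classes, $\Omega(n^2)$ equations are necessary, regardless of running time.*

**Proof** Combine Theorem 4 with Item 1 of Theorem 3. For the lower bound, take the class in Item 2 of Theorem 9. It has a distributional refuter using $O(n)$ equations. But every system with distinct left-hand sides from its domain is satisfiable, so an RRHS refuter needs more than $L\ge n^2/2$ equations. ■

The refuter in Item 1 of Theorem 9 is complete for all left-hand sides, but sound only on average. So a black-box reduction with polynomially many examples can make $o(n^3/\log n)$ calls only by exploiting worst-case soundness. For RRHS refuters, the optimal number of calls lies between $\Omega(n^2)$ and $O(n^3)$, and we leave its exact order open.

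## References

Ery Arias-Castro, Emmanuel J. Candès, and Mark A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59(1), 2013.

Guy Blanc. Subsampling suffices for adaptive data analysis. In *STOC*, 2023.

Avrim Blum, Merrick Furst, Michael Kearns, and Richard J. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.

Olivier Bousquet and André Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

Amit Daniely, Nati Linial, and Shai Shalev-Shwartz. From average case complexity to improper learning complexity. In *STOC*, 2014.

Constantinos Daskalakis and Noah Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? In *COLT*, 2024.

Kenneth R. Davidson and Stanislaw J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

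Abraham D. Flaxman, Adam Tauman Kalai, and H. Brendan McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*, 2005.

Yoav Freund and Robert E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.

Halley Goldberg, Mikito Nanashima, and Igor C. Oliveira. Learning, compression, and meta-complexity. arXiv:2610.16535, 2026.

Uri Hadar, Jingbo Liu, Yury Polyanskiy, and Ofer Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

David P. Helmbold and Manfred K. Warmuth. On weak learning. *Journal of Computer and System Sciences*, 50(3), 1995.

Pravesh K. Kothari and Roi Livni. Agnostic learning by refuting. In *ITCS*, 2018. arXiv:1709.03871.

Xin Li, Hanlin Ren, and Yan Zhong. Many proof complexity generators inside one demi-bits generator. arXiv:2609.23228, 2026.

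Philip M. Long and Rocco A. Servedio. Martingale boosting. In *COLT*, 2005.

Robert E. Schapire. The strength of weak learnability. *Machine Learning*, 5:197–227, 1990.

James C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, 37(3), 1992.

Salil P. Vadhan. On learning vs. refutation. In *COLT*, PMLR 65:1835–1848, 2017.

Andrew Chi-Chih Yao. Theory and applications of trapdoor functions. In *FOCS*, 1982.
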